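# Separating points, lines, and planes far beyond the spark via ℓ¹ minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Given a $p\times p\times p$ array built from digital points, lines, and planes, we seek to recover its constituents by minimizing the $\ell^1$ norm of the coefficients. Donoho and Elad guaranteed success for order $\sqrt p$ constituents. Since the dictionary has spark at most $p+1$, no guarantee based on counting alone can go much past $p/2$. We show that $\ell^1$ minimization attains $(1/2-o(1))p$, and that it continues to succeed up to $p^{2-o(1)}$ constituents, for all coefficients, unless they are crowded. It suffices that slightly fewer than $p/2$ lie in any pencil or regulus, and that at most $p^{3/2}/\mathrm{polylog}(p)$ lie in any plane or pass through any point. The constant $1/2$ and the exponents $3/2$ and $2$ are best possible. The proof rests on a structure theorem for the null space of the dictionary.

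---

A signal that mixes several kinds of geometric features is naturally described in a dictionary containing all of them. One would like the representation with the fewest atoms, and in practice one computes the representation of least $\ell^1$ norm (1):

$$(P_0)\ \ \min\|\gamma\|_0,\qquad (P_1)\ \ \min\|\gamma\|_1,\qquad\text{each subject to } \mathbf D\gamma=f. \tag*{[1]}$$

Donoho and Elad (2), and independently Gribonval and Nielsen (3), found two thresholds. A representation with fewer than $\mathrm{Spark}(\mathbf D)/2$ atoms solves $(P_0)$, where the spark is the size of the smallest dependent set. One with fewer than $(1+1/M)/2$ atoms also solves $(P_1)$, where $M$ is the coherence.

The first application in ref. 2 models the separation of scattered matter, filaments, and sheets in astronomical data. Let $p$ be prime and $N=p^3$. The atoms are the normalized indicators

$$\varphi_x=1_x,\qquad \varphi_\ell=1_\ell/\sqrt p,\qquad \varphi_\pi=1_\pi/p \tag*{[2]}$$

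of all affine points, lines, and planes in $\mathbb F_p^3$. Here $M=p^{-1/2}$, so coherence certifies about $N^{1/6}$ atoms. A line is the sum of its points, so the spark is at most about $N^{1/3}$.

Both numbers are set by a few special configurations and say little about any other. This raises two questions. Does $(P_1)$ reach the limit imposed by the spark? Which configurations can it separate beyond that limit? We show that it reaches the limit asymptotically, and that it separates every uncrowded configuration of up to $N^{2/3-o(1)}$ atoms.

Later general theory does not give this. Restricted isometry fails at order $p+1$. The exact recovery condition of ref. 4 fails for $\lceil\sqrt p\rceil$ collinear points. The results of refs. 5 and 6 allow large supports, but require random supports and signs. The geometric separation theory of ref. 7 is approximate and concerns other dictionaries.

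*Note:* The exponent $2/3$ also occurs in the explicit restricted isometries of Kümmerle and Mixon (8), which improve on ref. 9. Those matrices have no small dependent sets, whereas such sets are our main difficulty. Sum-product estimates were used to control null spaces in ref. 10. Our hypotheses resemble Wolff's axioms for the Kakeya problem (11), and Lemma 4 borrows the idea of local minimality from ref. 12.

## The Obstructions

We identify each affine atom with its closure in projective space $\mathbb P^3(\mathbb F_p)$, so that parallel objects meet at infinity. A *pencil* is a set of $p+1$ atoms of one of four kinds:

- a *point pencil*: the points on a line, called its axis;
- a *plane pencil*: the planes through a line, called its axis;
- a *flat pencil*: the lines through a point $x$ within a plane $\pi\ni x$;
- a *regulus*: one of the two opposite rulings of a hyperbolic quadric.

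The *residue* of a plane consists of that plane and the points and lines in it. The residue of a point consists of that point and the lines and planes through it. Two pencils share at most two atoms. A pencil not contained in a residue meets it in at most one atom.

**Theorem 1: Separation.** *There is an absolute constant $C$ such that the following holds for all large primes $p$. Call a set $\mathcal S$ of atoms admissible if it has*

1. *at most $(\frac12-\frac1{\log p})p$ atoms in each pencil,*
2. *at most $p^{3/2}/(\log p)^C$ atoms in each residue, and*
3. *at most $p^2/(\log p)^C$ atoms in all.*

*Every real $\gamma$ with admissible support is the unique solution of $(P_1)$ for $f=\mathbf D\gamma$. For almost every $\gamma$ on that support, it is also the unique solution of $(P_0)$.*

Admissibility can be checked in time polynomial in $p$.

**Theorem 2: Sharpness.** *None of the numbers $1/2$, $3/2$, and $2$ in Theorem 1 can be increased.*

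*Proof:* A sum of $k$ collinear points can be written as their line minus the remaining points, at cost $\sqrt p+p-k$. This is less than $k$ when $k>(p+\sqrt p)/2$.

For $j=2,3$, let $Y$ be a cube of side $b$ in $\mathbb F_p^j\subseteq\mathbb F_p^3$, and put $f=1_Y*1_{-Y}/|Y|$. Its representation by points costs $b^j$ and is supported in a cube of side $2b$. Its Fourier coefficients on $\mathbb F_p^j$ are nonnegative and sum to $f(0)=1$. Each character is a unimodular combination of the indicators of $p$ parallel $(j-1)$-flats. Taking real parts represents $f$ at cost at most $p^{(j+1)/2}$.

Recovery of the points therefore fails once $b^j>p^{(j+1)/2}$. For $j=2$ this takes $O(p^{3/2})$ coplanar points, with $O(p^{3/4})$ on any line. For $j=3$ it takes $O(p^2)$ points, with $O(p^{4/3})$ in any plane and $O(p^{2/3})$ on any line. ∎

## The Projective Dictionary

Until the proof of Theorem 1 we use all projective points, lines, and planes, scaled as in Eq. 2. Call $w$ *null* if $\sum w_i\varphi_i$ is a constant function.

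Define a symmetric matrix $G$ as follows. Its entry is $p^{-1/2}$ for an incident point and line, or an incident line and plane. Its entry is $1/p$ for an incident point and plane, or two distinct meeting lines. Its diagonal is $1$ on points and planes and $1+1/p$ on lines. All other entries vanish.

**Lemma 1.** *Projective duality preserves null vectors. If $w$ is null, its constant $\kappa$ obeys $|\kappa|\le\|w\|_1/p^2$, and $\|Gw\|_\infty\le2\|w\|_1/p^2$.*

*Proof:* Let $W_0,W_1,W_2$ be the sums of $w$ over points, lines, and planes. Summing the function over all points gives

$$\kappa(p+1)(p^2+1)=W_0+(p+1)W_1/\sqrt p+(p^2+p+1)W_2/p,$$

which bounds $(Gw)_x=\kappa$. Summing over a plane $\pi$ shows that $(Gw)_\pi$ does not depend on $\pi$. This says that $w$ is null in the dual space, so the same bound applies. Summing over a line gives

$$(Gw)_\ell=\frac{\kappa(p+1)}{\sqrt p}-\frac{W_2}{p^{3/2}}=\frac{W_0+(p+1)W_1/\sqrt p+W_2}{(p^2+1)\sqrt p}.\qquad∎$$

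Each pencil $\mathcal P$ carries a null vector $k_{\mathcal P}$, namely

$$1_{\mathcal P}-\sqrt p\,e_\ell,\qquad 1_{\mathcal P}-\sqrt p\,(e_x+e_\pi),\qquad\text{or}\qquad 1_{\mathcal P}-1_{\mathcal P'}. \tag*{[3]}$$

These correspond to a pencil with axis $\ell$, a flat pencil, and a regulus with opposite $\mathcal P'$. Here $e_i$ is a coordinate vector.

Throughout, $\delta=(\log p)^{-a}$ and $h=\delta p$, where $a$ is a large absolute constant and $p$ is large. The symbol $\lesssim$ hides an absolute constant. The symbol $\lessapprox$ also hides a power of $\log p$ independent of $a$.

**Lemma 2: Nearly Disjoint Sets.** *Give elements weights $\nu_i\in[0,1]$ of total at most $n$, and consider $j$ sets, any two sharing at most four elements.*

*(i) If each has weight at least $t\ge5\sqrt n$, then $j\le2n/t$, and their weights sum to at most $2n$.*

*(ii) If each has weight at most $t$, their incidence matrix, with element $i$ scaled by $\sqrt{\nu_i}$, has squared norm at most $t+4j$.*

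*Proof:* Any $i$ of the sets have weights summing to at most $n+2i^2$. In (i), this rules out $i=\lfloor2n/t\rfloor+1$ and then gives the second claim. For (ii), apply Gershgorin's theorem to the Gram matrix. ∎

## Incidence Estimates

We use three published bounds in characteristic $p$.

- **Points and lines** (ref. 13, theorem 1; see also ref. 14). In a plane, $m$ points and $n$ lines have at most $3(mn)^{2/3}+m+n+2mn/p$ incidences.
- **Points and planes** (ref. 15; ref. 16, theorem 1.1). If $m\le n$ and $m=O(p^2)$, then $m$ points, no $t$ of them collinear, have $O(\sqrt m\,n+tn)$ incidences with $n$ planes.
- **Lines and lines** (ref. 16, lemma 3.1, following refs. 17 and 18). Take disjoint sets of $m\le n$ lines, with $m=O(p^2)$. If no quadric contains $t$ lines of the second set, then $O(\sqrt m\,n+tm)$ points lie on a line from each set.

We also need the Guth–Katz rich-point estimate (17) in characteristic $p$. Such estimates are due to Pham, Shen, Tran, and Xue (19). We prove the following form in a later section, without claiming novelty.

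**Theorem 3: Rich Points.** *Let $c$ be a small absolute constant. Take $n\le cp^2$ lines, at most $s$ in any plane, and let $r\ge(1+s/p)\log^4p$. The number of points on at least $r$ lines is*

$$\lessapprox n^{3/2}/r^2+ns/r^3+n/r.$$

A *star* is the set of lines through a point, and a *sheet* is the set of lines in a plane. Pencils, stars, and sheets are called *families*. Certain families *cover* pairs of distinct atoms:

- A point pencil covers each of its points paired with its axis, or with a plane through its axis.
- A star covers each of its lines paired with its center, or with another of its lines.
- Plane pencils and sheets cover the duals of these pairs.
- A regulus covers each of its lines paired with a line of the opposite regulus.

**Lemma 3: Small Norm Away from Crowded Families.** *Let $\mu$ assign weights in $[0,1]$ to atoms, with total at most $h^2$ and at most $\delta p^{3/2}$ on each residue. Call a family light if its weight is at most $2h$. Let $E$ retain the off-diagonal entries of $G$ on pairs covered only by light families. Then*

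$$\|\sqrt\mu\,E\sqrt\mu\|\lessapprox\delta^{1/4}.$$

*Proof:* Draw two independent random sets $\Omega_1,\Omega_2$, each including atoms independently with probabilities $\mu_i$. Outside an event of probability $p^{O(1)}e^{-ch}$, their union $\Omega$ has at most $4h^2$ atoms, at most $4\delta p^{3/2}$ per residue, and at most $8h$ per light family. Moreover,

$$\langle\sqrt\mu f,E\sqrt\mu g\rangle=\mathbb E\,\langle1_{\Omega_1}f/\sqrt\mu,\ E\,1_{\Omega_2}g/\sqrt\mu\rangle .$$

By Cauchy–Schwarz and independence, the exceptional event is negligible, and it suffices to bound the norm of $E$ on $\Omega$. Decomposing into level sets costs $O(\log p)$. We may thus take $A,B\subseteq\Omega$, each of one type, and bound the number $I$ of retained pairs between them.

*Points and planes.* By duality, assume that $A$ consists of points and $|A|\le|B|$. At most $\sqrt{|A|}$ lines contain $5\sqrt{|A|}$ or more points of $A$, and their point counts sum to at most $2|A|$.

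Points off these lines contribute $O(\sqrt{|A|}|B|)$ by the point–plane bound. Planes crossing these lines contribute at most as much. A retained pair whose point and plane are both incident to one of these lines makes its plane pencil light, so such pairs contribute $O(h|A|)$. Hence $I/p\lesssim\delta\sqrt{|A||B|}$.

*Points and lines, and dually planes and lines.* Let $A$ be the points, and put $r=I/(4|A|)$ and $u=I/(4|B|)$. Delete vertices of small degree until every point has degree at least $r$ and every line at least $u$. Half the pairs survive, and all degrees are at most $8h$.

Let $s$ be the largest number of surviving lines in a plane. We claim $su\lesssim\delta p^2$. This is immediate if $u\le\sqrt p$. Otherwise the planar bound, with $m\le4\delta p^{3/2}$ points, gives $su\lesssim m^2/u^2+m$, which proves the claim.

If $r<(1+s/p)\log^4p$, then $ur\lessapprox h+su/p$. If not, apply Theorem 3 to the dyadic class of point degrees carrying the most pairs. It gives $ur\lessapprox h+s/r=h+su/(ur)$. In both cases $ur\lessapprox\delta^{1/2}p$, so $I/\sqrt p\lessapprox\delta^{1/4}\sqrt{|A||B|}$.

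*Lines and lines.* A random bipartition lets us assume that $A$ and $B$ are disjoint. From each set, repeatedly remove a largest coplanar batch, as long as it has at least $10h$ lines. Group the batches into classes by size in $[s,2s)$. The remaining lines form the *base class*, with $s=10h$. Each class has at most $2s$ lines per plane. At logarithmic cost, assume that $A$ and $B$ are single classes.

Only points with light stars matter. Let $r_A(x)$ count the lines of $A$ through $x$, and call $x$ *high for $A$* if $r_A(x)\ge(s_A/h)\log^4p$. Theorem 3 gives

$$\sum_{x\text{ high}}r_A(x)^2\lessapprox h|A|.$$

For the base class, the sum over the other points is trivially $\lessapprox p|A|$.

If $A$ is not the base class, it has at most $|A|/s_A$ batches, and their sheets are not light. A line of $B$ outside the plane of a batch meets that plane once. Points not high for $A$ therefore contribute $\lessapprox|A||B|/h\lesssim h\sqrt{|A||B|}$ retained pairs. The same holds with $A$ and $B$ exchanged.

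Among the remaining points, those high for either class contribute $\lessapprox\sqrt{hp|A||B|}$ by Cauchy–Schwarz. What is left is the case of two base classes and points of multiplicity $\lessapprox1$. It suffices to count those points.

Assume $|A|\le|B|$. Two irreducible quadrics share at most four lines, so at most $|B|/h$ of them contain $20h$ or more lines of $B$, and each is defined over $\mathbb F_p$. Two meeting lines on such a quadric are covered by a star or regulus that is not light. A line off the quadric meets it at most twice. These quadrics thus contribute $O(|A||B|/h)$ points. After their lines are removed from $B$, the line–line bound gives $O(\sqrt{|A|}|B|+h|A|)$. Altogether $I/p\lessapprox\delta^{1/2}\sqrt{|A||B|}$. ∎

## A Structure Theorem for the Null Space

We first remove the mass concentrated in residues.

**Lemma 4.** *A null vector with $\|w\|_1\le1$ is a sum of null vectors $w^0+\sum_Rw^R$. Here $w^R$ is supported in the residue $R$, $\sum_R\|w^R\|_1\le2$, $\|w^0\|_1\le1$, and $w^0$ has mass at most $6/\sqrt p$ in every residue.*

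*Proof:* Suppose the residue of a plane $\pi$ carries mass $m>6/\sqrt p$. Its atoms sum to $\kappa1_\pi$ minus the restriction to $\pi$ of all the other atoms. An outside line or plane restricts to $p^{-1/2}$ times an atom of the residue, and an outside point restricts to zero. The same function therefore has a representation in the residue costing at most $p^{-1/2}+p|\kappa|\le2/\sqrt p$.

Substituting this representation subtracts a null vector of norm at most $4m/3$ and lowers $\|w\|_1$ by at least $2m/3$. Residues of points are handled by duality. Repeat until no such residue remains. ∎

The main step shows that the vectors in Eq. 3 account for essentially all remaining concentration.

**Lemma 5.** *Let $K=p^{3/2}$ or $p^2$. Let $w$ be null, with $\|w\|_1\le K$ and mass at most $6p^{3/2}$ in every residue. Then $w=\sum_{\mathcal P}\alpha_{\mathcal P}1_{\mathcal P}+g+g'$, where*

$$p\sum|\alpha_{\mathcal P}|\lesssim K,\qquad\|g\|_2\lesssim\delta^{-2}\sqrt K,\qquad\|g'\|_1\lesssim K/\sqrt{\delta p}.$$

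*Proof:* **Marking.** Put $\nu_i=\min(1,\delta^4|w_i|)$, and *mark* each family of $\nu$-weight at least $h$. By Lemma 2, applied separately to pencils, stars, and sheets, there are $O(n_0)$ marked families, where $n_0=\delta^3K/p\le\delta^3p$.

Point and plane pencils with the same axis are *partners*, as are opposite reguli. *List* the marked pencils and their partners. The *apexes* are the axes of marked point and plane pencils, the centers of marked stars, and the planes of marked sheets. A marked flat pencil lies in a marked star and a marked sheet.

The *core* of a listed pencil consists of its atoms that are not apexes and lie in no other listed pencil. Cores are disjoint, and each omits $O(n_0)$ atoms of its pencil.

Set $\mu=1$ on marked pencils, listed reguli, and apexes, and $\mu=\nu$ elsewhere. Its total is $O(\delta^3K)$. A residue contains $O(\delta^3\sqrt p)$ marked pencils and no regulus, so its weight is $O(\delta^3p^{3/2})$. An unmarked family other than a listed regulus has weight at most $h+O(n_0)\le2h$. Lemma 3 therefore controls all pairs covered by no marked family.

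**Subtracting pencils.** Select all marked pencils, except that from two opposite marked reguli we select only one. For each selected $\mathcal P$, let $\beta_{\mathcal P}$ be the mean of $w$ on its core, and put

$$w'=w-\sum\beta_{\mathcal P}k_{\mathcal P}.$$

Then $p\sum|\beta_{\mathcal P}|\lesssim K$. The vector $w'$ is null, has $\ell^1$ norm $O(K)$, and sums to zero on every selected core.

**Absorbing stars and sheets.** Define a linear map $\Sigma$ as follows. At the center of a marked star, or the plane of a marked sheet, $\Sigma v$ is $p^{-1/2}$ times the sum of $v$ over that family. Elsewhere it is zero. Put $Z=\mathrm{Id}+\Sigma$, so that $Z^{-1}=\mathrm{Id}-\Sigma$. Write

$$G=Z^TZ+H+F, \tag*{[4]}$$

where $H$ consists of the following symmetric constant blocks:

- $p^{-1/2}$ between the core of a marked point or plane pencil and its axis;
- $1/p$ between the cores of listed partners;
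- $-1/p$ on the core of a marked flat pencil.

The last block corrects for pairs counted in both a star and a sheet. We claim that

$$\|\sqrt\mu\,Z^{-T}FZ^{-1}\sqrt\mu\|\le1/2. \tag*{[5]}$$

The diagonal of $F$ is $O(n_0/p)$. Its off-diagonal entries are at most twice those of $G$ in magnitude. Comparing the terms of Eq. 4 shows that they occur only on five kinds of pairs.

(a) *Pairs covered by no marked family.* Lemma 3 bounds their contribution.

(b) *An axis and a noncore atom of its marked pencil.* By Lemma 2(ii), the norm is $O(\sqrt{n_0/p})$.

(c) *A noncore atom of a listed pencil and an atom of its partner, or of the same pencil if it is flat.* This matrix is dominated by products of two incidence matrices. Lemma 2(ii) gives norm $O(\sqrt{n_0p}/p)$.

(d) *Lines in the cores of opposite reguli that share a marked star or sheet.* Degrees are $O(n_0)$, so the norm is $O(n_0/p)$.

(e) *Lines sharing both a marked star and a marked sheet, whose flat pencil is unmarked.* Let $J$ be the adjacency matrix of these pairs, scaled by $\sqrt\mu$ on both sides. Let $m_\ell$ count the marked stars and sheets containing $\ell$. Two stars share one line, as do two sheets, so inclusion–exclusion gives

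$$\sum\mu_\ell m_\ell^2\lesssim\delta^3K+n_0^2\lesssim\delta^3K. \tag*{[6]}$$

Consider a common neighbor of $\ell\ne\ell'$. If it meets them at different points, or spans different planes with them, it is one of at most $m_\ell m_{\ell'}$ lines. Otherwise all three lie in one unmarked flat pencil, and $\ell,\ell'$ are themselves adjacent. Diagonal entries of $J^2$ are $O(\delta^3K)$. Hence $\|J\|^2\lesssim\delta^3K+h\|J\|$, and $\|J\|/p\lesssim\delta$.

Thus $\|\sqrt\mu F\sqrt\mu\|\lessapprox\delta^{1/4}$. To account for $Z^{-1}$, take a unit vector $v$ and put $\sigma=\Sigma\sqrt\mu\,v$. Lemma 2(ii) and Eq. 6 give

$$\|\sigma\|_2^2\lesssim\delta^3\sqrt p,\qquad\|\sigma\|_1^2\lesssim\delta^3K/p. \tag*{[7]}$$

The column of $F$ at the center of a marked star is supported on planes through that point, with entries $O(1/p)$. The dual statement holds for sheets. Two points lie in $p+1$ planes, so

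$$\|\sqrt\mu F\sigma\|_2^2\lesssim p^{-2}\big(\delta^3p^{3/2}\|\sigma\|_2^2+p\|\sigma\|_1^2\big)\lesssim\delta^3.$$

For two such vectors, $|\langle\sigma',F\sigma\rangle|\lesssim\|\sigma'\|_1\|\sigma\|_1/p\lesssim\delta^3$. This proves Eq. 5 when $a$ is large enough.

**The estimate.** Put $g=Zw'$, $y=g/\sqrt\mu$, and $T=\{i:\mu_i=1\}$, with $0/0=0$. Off $T$ we have $g=w$ and $\mu=\delta^4|w|$, so

$$\|y\|_2^2\le\|g_T\|_2^2+\delta^{-4}K.$$

Test Eq. 4 with $t=Z^{-1}g_T$. Both $t$ and $w'$ sum to zero on selected cores, so $\langle t,Hw'\rangle=0$. Also $\|t\|_1\lesssim\sqrt K\|g_T\|_2$ by Eq. 7, and $\|Gw'\|_\infty\lesssim1$ by Lemma 1. Therefore

$$\|g_T\|_2^2\le\tfrac12\|g_T\|_2\|y\|_2+O(\sqrt K)\|g_T\|_2.$$

It follows that $\|g\|_2\le\|y\|_2\lesssim\delta^{-2}\sqrt K$.

Finally, $w=\sum\beta_{\mathcal P}k_{\mathcal P}+g-\Sigma g$. Let $g'$ consist of $-\Sigma g$ and the apex terms from Eq. 3. Their $\ell^1$ norms are $O(K/\sqrt{\delta p})$, by Eq. 7, and $O(K/\sqrt p)$. ∎

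Apply Lemma 5, after rescaling, to $w^0$ with $K=p^2$ and to each $w^R$ with $K=p^{3/2}$. Restrict the decomposition of $w^R$ to $R$. A pencil not contained in $R$ leaves at most one atom, which we move into $g'$. We obtain:

**Theorem 4: Structure.** *Every null vector with $\|w\|_1\le1$ can be written*

$$w=\sum_{\mathcal P}\alpha_{\mathcal P}1_{\mathcal P}+\sum_Rg^R+g^0+g',$$

*with $g^R$ supported in the residue $R$, and*

$$p\sum|\alpha_{\mathcal P}|\lesssim1,\qquad p^{3/4}\sum\|g^R\|_2+p\|g^0\|_2\lesssim\delta^{-2},\qquad\|g'\|_1\lesssim(\delta p)^{-1/2}.$$

## Equivalence Beyond the Spark

We now prove Theorem 1, with $C=8a$. Let $\mathbf Dv=0$ in affine space, with $\|v\|_1=1$. The closures of the atoms produce a function of $\ell^1$ norm at most $2$ on the plane at infinity. Cancel it with point atoms there. This extends $v$ to a null vector $w$ with $\|w\|_1\le3$, to which we apply Theorem 4.

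Let $\mathcal S$ be admissible, and let $\mathcal Q$ be the set of pencils containing at least $h$ of its atoms. Lemma 2 gives $|\mathcal Q|\le2\delta^7p$. Let $\mathcal S^+$ be the union of $\mathcal S$ and these pencils. It has $O(\delta^7p^2)$ atoms. By Lemma 2 within each residue, it has $O(\delta^7p^{3/2})$ atoms per residue.

By Cauchy–Schwarz, the terms $g^R$ and $g^0$ have total mass $O(\delta^{3/2})$ on $\mathcal S^+$. A pencil outside $\mathcal Q$ meets $\mathcal S^+$ in at most $h+2|\mathcal Q|$ atoms. Consequently,

$$\Big\|\Big(w-\sum_{\mathcal P\in\mathcal Q}\alpha_{\mathcal P}1_{\mathcal P}\Big)_{\mathcal S^+}\Big\|_1\lesssim\delta. \tag*{[8]}$$

Each pencil in $\mathcal Q$ has at least $p-2|\mathcal Q|$ affine atoms belonging to no other pencil in $\mathcal Q$. Since $\|v\|_1=1$, Eq. 8 implies $p\sum_{\mathcal Q}|\alpha_{\mathcal P}|\le1+O(\delta)$. Using Eq. 8 again,

$$\|v_{\mathcal S}\|_1\le\Big(\frac12-\frac1{\log p}\Big)(1+O(\delta))+O(\delta)\le\frac12-\frac1{2\log p}. \tag*{[9]}$$

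Every nonzero vector in the kernel of $\mathbf D$ thus has less than half its mass on $\mathcal S$. Adding it to a vector supported in $\mathcal S$ strictly increases the $\ell^1$ norm. This proves the assertion about $(P_1)$.

Eq. 9 also shows that the union of two admissible sets is linearly independent. In particular, the span of $\mathcal S$ contains no other atom. Every other set of at most $|\mathcal S|$ atoms therefore has a span meeting that of $\mathcal S$ in a proper subspace. Outside these finitely many subspaces, $\gamma$ uniquely solves $(P_0)$. ∎

All sufficiently small sets are admissible, which answers our first question.

**Corollary 1: The Spark Threshold Is Attained.** *Every representation with at most $(\frac12-\frac1{\log p})p$ atoms uniquely solves both $(P_0)$ and $(P_1)$.*

## Rich Points of Lines

We prove Theorem 3 using the slope variable of Lewko (13) and a Wronskian count of the kind used by Dyson (20). Recall that linearly independent polynomials of degree less than $p$ have a nonzero Wronskian. If $\rho$ polynomials vanish at a point to orders $a_i$, their Wronskian vanishes there to order at least $\sum a_i-\binom\rho2$.

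Let $m$ count the rich points. By Lemma 2 we may assume $r<5\sqrt n$. We may also assume $mr/n\ge(1+\sqrt n/r)\log^4p$, since otherwise the bound holds. Over the algebraic closure, choose generic coordinates $(\tau,y)$ in which every line is $y=b+\tau z$, with $y,b,z$ two-dimensional.

**Grouping Slopes.** Keep $r$ lines at each rich point. Repeatedly choose an irreducible plane curve $\Gamma$ maximizing the number of remaining slopes on it divided by $\deg\Gamma$. Remove those slopes as a *group*, and stop when fewer than $r/2$ remain. By interpolation, every ratio is at least $\sqrt r/2$.

By pigeonholing, retain $I\gtrsim mr/\log p$ incidences whose groups have ratios in $[\lambda,2\lambda)$, and whose curves are all linear or all nonlinear. At each point, an irreducible curve of degree $D$ contains at most $2\lambda D$ retained slopes. Put

$$u=I/(8n),\qquad r_1=I/(8m),\qquad e=\lfloor\lambda/20\rfloor.$$

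Then $u/(1+\sqrt n/r_1)\to\infty$. A *configuration* is a nonempty set of retained incidences in which every participating line has at least $u$ incidences, and every participating group keeps at least one eighth of its members.

**A Tangency Constraint.** Fix a configuration and $d<p$. Let $V$ be the space of polynomials $P(\tau,y,z)$ of degree at most $d$ in $(\tau,y)$ and at most $e$ in $z$. Put $\hat P=P(\tau,b+\tau z,z)$. Say that $P$ has *order $j$* if $\hat P$ vanishes to order at least $j$ in $(b,z)$ at every participating line, identically in $\tau$.

For an incidence at $q=(\tau_q,y_q)$, choose a nonzero tangent vector $\theta$ to its curve $\Gamma$ at its slope. Let $\partial_q$ denote differentiation in $(b,z)$ along $(-\tau_q\theta,\theta)$. We claim:

(∗) *On each line, all but at most $8d/e$ incidences satisfy $\partial_q\hat P\equiv0$ for every $P\in V$ of order 1.*

Indeed, the coefficient of $t^i$ in $P(\tau_q+t,y_q+tz,z)$ has degree at most $e+i$ in $z$. For $i<e$ it vanishes on $\Gamma$, by Bézout's theorem. Thus $\partial_q\hat P$ vanishes to order $e$ at $\tau_q$.

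The directional derivatives of $\hat P$ at the line span a space of dimension at most four, whose Wronskian has degree at most $4d$. So at most $4d/(e-3)$ of the $\partial_q\hat P$ are nonzero. Taking $P$ generic proves (∗).

**Nonlinear Groups, or $\lambda\le r_1/9$.** We show that this case cannot occur. Delete deficient lines and groups, and points with fewer than $r_1$ incidences. At most $3I/8$ incidences are lost, so a configuration remains.

Put $\Delta=\max(3/2,\,r_1/(6\lambda))$. A nonzero polynomial with multiplicity at least $j$ at all surviving slopes of a point has degree at least $j\Delta$. To see this, take an irreducible factor of degree $D$. Its multiplicities obey $\sum m_i(m_i-1)\le D^2$, so they sum to at most $2\lambda D+\sqrt rD\le6\lambda D$. In the nonlinear case there are also three noncollinear slopes, where they sum to at most $3D/2$.

Take $k=\lceil12e/\Delta\rceil$ and $d=\lceil5k\sqrt n/e\rceil$. Then $d,e,k\lesssim\sqrt n$ are less than $p$, and $d/e\lesssim\sqrt n/r_1$. By (∗), each line has two independent directions $\partial_q$ annihilating every polynomial of order 1.

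If $P$ has order $j\le k$, apply this fact to its $(j-1)$-fold derivatives in $(y,z)$. It shows that the degree-$j$ Taylor form of $\hat P$ at each line depends on only two fixed linear functions of $(b,z)$. Passing from order $j$ to order $j+1$ therefore costs at most $n(j+1)(d+1)$ linear conditions.

Since $\dim V>nk^2(d+1)$, some nonzero $P\in V$ has order $k$. Choose one of least degree. At some line, its degree-$k$ form $Q(\tau;\cdot,\cdot)$ is nonzero, since otherwise a nonzero derivative of $P$ would have order $k$. As a binary form, $Q$ splits into linear factors over an extension field. Hence $g(\tau,\sigma)=Q(\tau;-\sigma\theta,\theta)$ is nonzero for generic $\theta$.

At each of the at least $u$ surviving points $q$ on this line, expand

$$P(\tau_q+t,\ y_q+tz+\xi\theta,\ z)=\sum c_{ij}(z)t^i\xi^j.$$

Here $c_{ij}$ has degree at most $e+i$, and multiplicity at least $k-j$ at every surviving slope. It is therefore zero when $e+i<(k-j)\Delta$. So the coefficient of $(\sigma-\tau_q)^j$ in $g$ vanishes at $\tau_q$ to order at least $(k-j)\Delta-e$.

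Write $g=\sum_{i=1}^\rho f_i(\tau)g_i(\sigma)$ with both lists independent, so that $\rho\le k+1$. Their Wronskians $W_f,W_g$ have degrees at most $\rho d$ and $\rho k$. At $\tau_q$, put the $g_i$ in reduced echelon form, with vanishing orders $a_i$. The corresponding $f_i$ vanish to orders at least $(k-a_i)\Delta-e$. Thus

$$\operatorname{ord}W_f+\Delta\operatorname{ord}W_g\ge\rho(k\Delta-e)-(\Delta+1)\tbinom\rho2\ge\rho k\Delta/12.$$

Summing over $q$ gives $u\le12+12d/(k\Delta)\lesssim1+\sqrt n/r_1$, a contradiction.

**Linear Groups with $\lambda>r_1/9$.** Each group now lies in a plane, and there are $m'\le I/\lambda$ groups.

Given a configuration, take a nonzero $P(\tau,y)$ of least degree vanishing on its lines. Its degree is at most $\sqrt{6n}<p$. By minimality, $\nabla_yP\not\equiv0$ on some line. By (∗), at least half the incidences on that line satisfy $\theta\cdot\nabla_yP\equiv0$. Their groups all lie in one plane.

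Starting with all $I$ incidences, delete deficient lines and groups whenever they occur. When none is deficient, take a line as above, assign it to its plane, record its incidences in that plane, and delete it. At least $3I/8$ incidences are recorded. The planar bound and Hölder's inequality give

$$I\lesssim m'^{2/3}(ns)^{1/3}+n+m'(1+s/p).$$

The last two terms are $o(I)$. Hence $I\lesssim ns/\lambda^2$, and $m\lessapprox ns/r^3$. ∎

## Stylized Applications

**Clustered Scenes.** Put $b=p^{2/3}/(\log p)^C$ and $b'=p^{3/4}/(\log p)^C$. Take all points of a cube of side $b$, all vertical lines through a square of side $b'$, and all planes $x_3=c_1x_1+c_2x_2+c_3$ with $0\le c_i<b$. This set is admissible for large $p$. Its $N^{2/3-o(1)}$ overlapping constituents are recovered exactly, whatever their signs and sizes.

**Faint Backgrounds.** Let $\gamma$ be arbitrary, let $\mathcal S$ be admissible, and let $\hat\gamma$ solve $(P_1)$ for $f=\mathbf D\gamma$. For $v=\hat\gamma-\gamma$, minimality gives $\|v_{\mathcal S^c}\|_1-\|v_{\mathcal S}\|_1\le2\|\gamma_{\mathcal S^c}\|_1$. By Eq. 9,

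$$\|\hat\gamma-\gamma\|_1\le2\log p\,\|\gamma_{\mathcal S^c}\|_1.$$

**Limitations.** Our results concern dimension three and large primes. We do not know whether the logarithms in conditions 2 and 3 can be removed. Beyond the range of Corollary 1, recovery by $(P_1)$ is proved for all coefficients, but optimality for $(P_0)$ only for almost all.
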